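# The Exact Limit of LP Decoding and the Exact Price of Privacy for Subset-Sum Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dwork, McSherry and Talwar showed that LP decoding of a Gaussian code tolerates adversarial errors up to the rate $\rho^*\approx0.239$, and used this to attack statistical databases that give some wild answers. Counting queries, however, have coefficients in $\{0,1\}$ or $\{\pm1\}$. For these the threshold of LP decoding was left open, and the attacks given for higher error rates took exponential time.

We prove that the threshold is exactly $7/32$, both for random signs and for random subsets. The reason is a new sharp inequality: no event of probability less than $7/32$ carries half the $L_1$ norm of a Rademacher sum. The only extremal sum has six equal terms.

We then determine the price of privacy for non-interactive releases at all higher error rates. Suppose a release answers a $\delta$ fraction of the subset-sum queries to within $\alpha$, where $\delta$ may be polynomially small. A polynomial-time attacker with $n\cdot\mathrm{poly}(1/\delta)$ queries can output a short list containing a vector within distance $O((\alpha+1)/\delta)$ of the database, with the optimal leading constant. No release hides more than one that withholds some records and prints the rest.

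**Keywords:** Privacy, LP Decoding, Rademacher Sums, List Decoding

## 1. INTRODUCTION

This paper concerns two questions about recovering a vector from unreliable sums of its entries. The first is how many gross errors linear programming can correct. The second is how much of a database can be hidden from an efficient attacker when only a few of the answers must be accurate.

Dwork, McSherry and Talwar [8] brought the two together, building on Dinur and Nissim [7] and on Candès and Tao [3]. They encode $x\in\mathbb R^n$ as $Ax$, where $A$ is random with $O(n)$ rows, let an adversary corrupt a $\rho$ fraction of the entries, and decode by $\ell_1$ minimization. For Gaussian $A$ they found the sharp threshold $\rho^*\approx0.239$. For random signs they showed that the threshold $\rho^*_{\pm1}$ is positive, reported the upper bound $0.226$, and posed its value as their first open problem. The difficulty is that the law of $Az$ now depends on the direction of $z$. One must find the worst direction in every dimension at once.

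Our first result is that
$$\rho^*_{\pm1}=\frac7{32},$$
and that random subset sums have the same threshold (Theorem 1).

We next leave linear programming behind. Suppose a curator holding $x\in\{0,1\}^n$ publishes a table, a model or a program, from which a $\delta$ fraction of all subset sums can be read off to within $\alpha$. Define $\ell$ and $\sigma$ by
$$\ell=\lfloor2\alpha\rfloor+1,\qquad \Pr\big[|N(0,\sigma^2)|\le\ell\big]=\delta. \tag{1}$$
For small $\delta$ we have $\sigma\sim\sqrt{2/\pi}\,\ell/\delta$. A crude way to be this accurate is to withhold about $4\sigma^2$ entries, publish their total, and publish all the other entries. This leaves the attacker at Euclidean distance about $\sigma$ from $x$.

Our second result is that no release does better. A polynomial-time attacker with no side information can list $\mathrm{poly}(1/\delta)$ vectors, one of them within $(1+\varepsilon)\sigma+O_\varepsilon(1)$ of $x$ (Theorems 7 and 10). This has three consequences.

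1. If $\delta=\omega(\ell/\sqrt n)$, some vector on the list gives all but $o(n)$ entries. The condition is necessary, since a curator who reveals only the total of the database already achieves $\delta=\Theta(\ell/\sqrt n)$.
2. For any fixed $\delta>1/2$ and $\alpha=o(\sqrt n)$, the list can be reduced to one database. So $O(n)$ queries and polynomial time suffice for blatant non-privacy (Corollary 11).
3. Randomized response has the optimal leading constant for subset sums, even among releases that are only computationally differentially private (Corollary 12).

The two results use different models. In Theorem 1, as in [8], the adversary sees the queries before choosing which answers to corrupt. In Theorem 7 the release is fixed first. That theorem does not cover an interactive curator who adapts to the queries.

**Related Work.** Karmalkar and Price [16] extended the Gaussian threshold to sparse signals. Cohen and Nissim [4] ran the linear program of [8], with subset queries, against a deployed system. Szarek's sharp Khintchine inequality [21] and Cauchy–Schwarz give $\rho^*_{\pm1}\ge1/8$; see [10] for recent refinements of that inequality.

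Our reduction to equal coefficients follows Haagerup [12]. His integral kernel is positive while ours changes sign, and we have to design it so that his argument survives. The number $7/32$ and the six-term sum also appear in the Hitczenko–Kwapień tail conjecture, proved with computer assistance by Hollom and Portier [14]. We know of no implication between that result and ours.

Efficient attacks on mostly accurate answers appear in [7, 8, 9]. For small $\delta$, the attack in [8] takes exponential time and reaches distance $O(\alpha/\delta^3)$. The list-decodable regression algorithms of [15, 20] take time $n^{\mathrm{poly}(1/\delta)}$.

The work closest to Theorem 7 is that of Haitner, Mazor, Silbak and Tsfadia [13], in the same model. When $\delta$ exceeds a large constant times $\ell/\sqrt n$, they use $\tilde O(n^3)$ queries to predict one entry given all the other $n-1$. Information-theoretic bounds for differentially private inner products go back to McGregor et al. [18].

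Section 4.1 adapts the guess-and-average method of Rackoff's proof of the Goldreich–Levin theorem [11]. Random subcubes are used for local correction in [1], and a quantum relative of the problem is studied in [2]. The use of an averaged gradient matrix in Section 4.2 comes from [5, 6].

## 2. NOTATION AND PRELIMINARIES

We write $\|z\|$ for the Euclidean norm, $|z|$ for the $\ell_1$ norm, and $|z|_T=\sum_{i\in T}|z_i|$. Sets are identified with their indicator vectors. We put $\operatorname{sinc}y=(\sin y)/y$.

### 2.1 LP Decoding

Given $A$ and a received word $y$, *LP decoding* returns a minimizer $x'$ of $|y-Ax'|$. Following [8], a vector is *$(\rho,\alpha)$-small* if at most a $\rho$ fraction of its entries exceed $\alpha$ in magnitude.

Let $y=Ax+e$, let $T=\{i:|e_i|>\alpha\}$, and put $z=x'-x$. If $A$ has $m$ rows, the inequality $|Az-e|\le|e|$ and the triangle inequality give
$$|Az|-2|Az|_T\le2\alpha m. \tag{2}$$

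### 2.2 Releases

A *release* is a function $f:\{0,1\}^n\to\mathbb R$ that the attacker can evaluate. It may depend arbitrarily on the database $x\in\{0,1\}^n$ and on the curator's coins. It is *$(\alpha,\delta)$-accurate* for $x$ if
$$\Pr_q\big[|f(q)-q\cdot x|\le\alpha\big]\ge\delta$$
for uniform $q\in\{0,1\}^n$. A curator is *blatantly non-private* if an attacker can recover all but $o(n)$ entries of $x$. We describe algorithms in real arithmetic; the estimates leave room for inverse-polynomial rounding errors.

## 3. LP DECODING: SIGNS AND SUBSETS

**Theorem 1.** *Let $A$ be an $m\times n$ matrix with independent entries, all uniform on $\{\pm1\}$ or all uniform on $\{0,1\}$. There is an absolute constant $C$ such that the following hold.*

*(a) Let $\rho=7/32-\varepsilon$ with $\varepsilon>0$, and let $m\ge Cn/\varepsilon^2$. With probability at least $1-e^{-n}$, for every $x$ and every $(\rho,\alpha)$-small $e$, LP decoding of $Ax+e$ returns $x'$ with $\|x'-x\|\le4\alpha/\varepsilon$.*

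*(b) Let $\rho>7/32$ and $n\ge6$. With probability $1-e^{-\Omega(m)}$ there is a $(\rho,0)$-small $e$ such that, for every $x$, LP decoding of $Ax+e$ does not return $x$.*

The theorem rests on the following inequality.

**Theorem 2.** *Let $X=\sum_jz_j\epsilon_j$, where $z\ne0$ and the $\epsilon_j$ are independent uniform signs. There is a level $t\in[0.8\|z\|,2\|z\|]$ such that*
$$E\big||X|-t\big|\le\tfrac9{16}\,t. \tag{3}$$
*The inequality can be made strict unless $z$ has exactly six nonzero entries, all of the same magnitude.*

To see what (3) says, let $\mathcal T$ be any event. The function $1-2\cdot1_{\mathcal T}$ takes the values $\pm1$, so
$$E|X|-2E\big[|X|1_{\mathcal T}\big]\ \ge\ t(1-2\Pr[\mathcal T])-E\big||X|-t\big|\ \ge\ 2t\left(\tfrac7{32}-\Pr[\mathcal T]\right). \tag{4}$$
Thus an event of probability below $7/32$ carries less than half of $E|X|$.

For six unit coefficients, $|X|$ takes the values $6,4,2,0$ with probabilities $\frac1{32},\frac6{32},\frac{15}{32},\frac{10}{32}$. The event $|X|\ge4$ has probability $7/32$ and carries exactly half of $E|X|$. So the constants are sharp.

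For the proof we discard zero coefficients and normalize so that $z_j>0$ and $\sum_jz_j^2=6$. The extremal sum then has every $z_j=1$. A large coefficient is handled by an exact cancellation. If there is none, we choose $t$ at random and reduce (3) to an inequality in one variable.

### 3.1 One large coefficient

**Lemma 3.** *If $z_1\ge6/5$, then (3) holds strictly with $t=2z_1$.*

*Proof.* Checking the ranges $|y|\le1$, $1\le|y|\le3$ and $|y|\ge3$ shows that
$$\tfrac12\Big(\big||y+1|-2\big|+\big||y-1|-2\big|\Big)=1+(|y|-3)_+.$$
Also $(|y|-3)_+\le y^4/256$. Let $Y=\sum_{j>1}z_j\epsilon_j/z_1$. Then $EY^2\le19/6$ and $EY^4\le3(EY^2)^2<32$. Averaging over $\epsilon_1$ first gives
$$E\big||X|-t\big|\le z_1\left(1+\frac{EY^4}{256}\right)<\frac98z_1=\frac9{16}t.\qquad\square$$

### 3.2 A random level

Put
$$\kappa=\tfrac{42}5-12\ln2=0.08223\ldots,\qquad\tau=\frac9{7/2-5\kappa}=2.91372\ldots,\qquad h=\tau-2.$$
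Let $t$ be uniform on $[2,2+2h]$ and independent of $X$, so that $Et=\tau$. The mean is chosen to make the bound in Section 3.4 stationary at the extremal sum. The spread is what makes Lemma 4 true.

We use the identities
$$\big||y|-t\big|=|y-t|+|y+t|-|y|-t,\qquad|y|=\frac2\pi\int_0^\infty\frac{1-\cos y\xi}{\xi^2}\,d\xi. \tag{5}$$
They show that an integrable symmetric random variable $X$ with characteristic function $\varphi$ satisfies $E\big||X|-t\big|=L(\varphi)$, where
$$L(\varphi)=\tau-\frac2\pi\int_0^\infty w(\xi)\,\frac{1-\varphi(\xi)}{\xi^2}\,d\xi,\qquad w(\xi)=1-2\cos(\tau\xi)\operatorname{sinc}(h\xi).$$

**Lemma 4.** *There is a point $\xi_0\le\pi/(3\tau)<0.36$ such that $w\le0$ on $[0,\xi_0]$ and $w\ge0$ on $[\xi_0,\infty)$.*

*Proof.* Let $\beta=h/\tau=0.31359\ldots$ and $g(y)=\cos y\,\operatorname{sinc}(\beta y)$, so that $w(\xi)=1-2g(\tau\xi)$.

On $[0,\pi/2]$ the function $g$ decreases from $1$ to $0$, and $g(\pi/3)<1/2$. On $[\pi/2,3\pi/2]$ it is nonpositive. For $y\ge5\pi/2$ we have $|g(y)|\le1/(\beta y)<1/2$.

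On $(3\pi/2,5\pi/2)$ we have $(\ln g)''\le-1$, because sinc is log-concave on $(0,\pi)$. Moreover $g(6)=0.4858\ldots$ and $(\ln g)'(6)=0.023\ldots$. Hence $g\le0.486\,e^{0.03^2/2}<1/2$ on this interval. $\square$

### 3.3 Reduction to equal coefficients

For $a>0$ let
$$\varphi_a(\xi)=|\cos a\xi|^{6/a^2}.$$
When $6/a^2$ is an even integer, this is the characteristic function of a sum of that many terms $\pm a$.

**Lemma 5.** *If every $z_j\le6/5$ and $\varphi(\xi)=\prod_j\cos z_j\xi$, then $L(\varphi)\le\sum_j\frac{z_j^2}6L(\varphi_{z_j})$.*

*Proof.* Choose an index $j$ with probability $z_j^2/6$ and let $Z=z_j$. Put $\Delta=E\varphi_Z-\varphi$. The weighted AM–GM inequality gives $|\varphi|\le E\varphi_Z$, so $\Delta\ge0$. We must show that $\int_0^\infty w\Delta\,\xi^{-2}d\xi\ge0$.

For $0<\xi\le1$ all the cosines are positive. Recall that $-\ln\cos y=\sum_{k\ge1}c_ky^{2k}$ with every $c_k>0$. Hence $\Delta/\varphi=Ee^Y-1$, where
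$$Y=\ln\varphi_Z-E\ln\varphi_Z=-6\sum_{k\ge2}c_k\xi^{2k}\big(Z^{2k-2}-EZ^{2k-2}\big).$$
Both $Y$ and $\xi\,\partial_\xi Y-4Y$ are centered, nonincreasing functions of $Z$. Chebyshev's association inequality and the bound $ye^y\ge e^y-1$ give
$$\xi\,\partial_\xi Ee^Y\ge4E[Ye^Y]\ge4(Ee^Y-1).$$
So $\Delta/(\xi^4\varphi)$ is nondecreasing on $(0,1]$. Let $\lambda\ge0$ be its value at $\xi_0$. By Lemma 4,
$$\int_0^\infty w\Delta\,\xi^{-2}d\xi\ \ge\ \lambda\int_0^1w\varphi\,\xi^2d\xi.$$

The negative part of the last integral has magnitude at most
$$\int_0^{\pi/(3\tau)}(2\cos\tau\xi-1)\xi^2d\xi<\frac{0.147}{\tau^3}<0.006.$$
On $[0.55,0.7]$ we have $w\ge1$ and $\varphi\ge\varphi_{6/5}(0.7)>0.18$. This interval alone contributes more than $0.01$, so the integral is positive. $\square$

### 3.4 Equal coefficients

**Lemma 6.** *For $0<a\le6/5$ we have $L(\varphi_a)\le\frac9{16}\tau=1.6389\ldots$, with equality only at $a=1$.*

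*Proof.* Write $s=6/a^2$.

**The range $0<a\le3/5$.** We compare with the Gaussian $\varphi_0(\xi)=e^{-3\xi^2}$. Let $\Phi$ be the standard normal distribution function, and put
$$J(u)=E\big(N(0,1)-u\big)_+^2=(1+u^2)(1-\Phi(u))-u\Phi'(u).$$
Averaging the identity $\big||y|-t\big|=t-|y|+2(|y|-t)_+$ gives
$$L(\varphi_0)=\tau-\sqrt{\frac{12}\pi}+\frac6h\left(J\Big(\frac2{\sqrt6}\Big)-J\Big(\frac{2+2h}{\sqrt6}\Big)\right)<1.567,$$
since the two values of $J$ are $0.1117\ldots$ and $0.0194\ldots$.

We split $L(\varphi_a)-L(\varphi_0)=\frac2\pi\int_0^\infty w\,(\varphi_a-\varphi_0)\,\xi^{-2}d\xi$ into three parts.

On $[0,\xi_0]$ we have $|w|\le1$. The bound $-\ln\cos y\le y^2/2+y^4/10$, valid for $|y|\le1/4$, gives $0\le\varphi_0-\varphi_a\le0.6a^2\xi^4$. This part contributes at most $0.006a^2$.

On $[\xi_0,\pi/(2a)]$ the integrand is nonpositive, because $\varphi_a\le\varphi_0$ there.

For $\xi\ge\pi/(2a)$ we have $h\xi>2.39$. So $|\operatorname{sinc}h\xi|\le1/\pi$ and $0\le w\le1+2/\pi$. Using $\sum_{k\in\mathbb Z}(y+k\pi)^{-2}=\csc^2y$,
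$$\int_{\pi/(2a)}^\infty\frac{\varphi_a}{\xi^2}\,d\xi=\frac a2\int_{-\pi/2}^{\pi/2}\cos^sy\,\big(\csc^2y-y^{-2}\big)\,dy\le\frac a2\sqrt{\frac{2\pi}s}\left(\frac13+\frac1{9s}\right)\le0.174a^2.$$
Here we used $\cos^sy\le e^{-sy^2/2}$ and $\csc^2y-y^{-2}\le\frac13+\frac{y^2}9$. The latter need only be checked at $y=\pi/2$, since its left side is a power series in $y^2$ with positive coefficients and constant term $1/3$. This part contributes at most $0.182a^2$.

Altogether $L(\varphi_a)<1.567+0.188\cdot0.36<1.635$.

**The range $3/5\le a\le6/5$.** We use the classical Fourier series $|\cos y|^s=\sum_{k\in\mathbb Z}p_k\cos2ky$. Here $p_{-k}=p_k$ and
$$p_0=\frac{\Gamma(\frac{s+1}2)}{\sqrt\pi\,\Gamma(\frac s2+1)},\qquad p_{k+1}=\frac{s-2k}{s+2k+2}\,p_k=\frac{3-ka^2}{3+(k+1)a^2}\,p_k\quad(k\ge0).$$
Since $p_k=O(|k|^{-s-1})$, we may integrate term by term to get $L(\varphi_a)=\sum_kp_kE\big||2ka|-t\big|$.

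We have $\sum_kp_k=1$. The recurrence gives $4kp_k=(s+2k)p_k-(s+2k+2)p_{k+1}$, so $\sum_k2|k|p_k=sp_0$. Now the identity $\big||y|-t\big|=|y|-t+2(t-|y|)_+$ yields
$$L(\varphi_a)=\frac{p_0}aB(a)-\tau,\qquad B(a)=6+2\tau a+4a\sum_{k\ge1}\frac{p_k}{p_0}G(ka), \tag{6}$$
where
$$G(y)=E(t-2y)_+=\begin{cases}\tau-2y&y\le1,\\(1+h-y)_+^2/h&y\ge1.\end{cases}$$

We first bound $p_0/a$. The digamma function satisfies
$$\psi(u+\tfrac12)-\psi(u)-\frac1{2u}=\frac12\int_0^\infty e^{-uv}\tanh(v/4)\,dv.$$
Integrating over $u\ge3/a^2$ gives
$$\frac{p_0}a=\frac{e^{-\Lambda(a)}}{\sqrt{3\pi}},\qquad\Lambda(a)=\int_0^\infty\frac{\tanh(a^2v/12)}{2v}\,e^{-v}dv.$$
At $a=1$ we have $p_0=5/16$ and $\Lambda'(1)=1-6\big(\psi(4)-\psi(\frac72)\big)=\kappa$. With $y=a^2v/12$,
$$\Lambda''(a)=\frac1{12}\int_0^\infty\operatorname{sech}^2y\,(1-4y\tanh y)\,e^{-v}dv\ge\frac1{12}\int_0^\infty(1-5y^2)e^{-v}dv=\frac1{12}\Big(1-\frac{5a^4}{72}\Big)>0.07.$$
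Hence $e^{\Lambda(a)-\Lambda(1)}\ge1+\kappa(a-1)+0.035(a-1)^2$.

By (6), our goal is $B(a)\le5\tau e^{\Lambda(a)-\Lambda(1)}$. The definition of $\tau$ says that $5\tau\kappa=\frac72\tau-9$, and $5\tau\cdot0.035>\frac12$. So it suffices to prove
$$B(a)\le Q(a):=5\tau+\big(\tfrac72\tau-9\big)(a-1)+\tfrac12(a-1)^2,$$
strictly for $a\ne1$.

Let $B_1(a)=6+2\tau a+\frac{12a(\tau-2a)}{3+a^2}$. Expanding gives
$$Q(a)-B_1(a)=\frac{(a-1)^2}{3+a^2}P(a),\qquad P(a)=\frac{3+a^2}2+\frac{3\tau}2(a+3)+9(1-a).$$
The function $P$ decreases on our range, with $P(1)>19.4$ and $P(6/5)>18.7$. It remains to compare $B-B_1$ with this expression.

If $a\ge1$, only $k=1$ contributes to (6), and $G(a)=\tau-2a+(a-1)^2/h$. So
$$B(a)-B_1(a)=\frac{(a-1)^2}{3+a^2}\cdot\frac{12a}h,\qquad\frac{12a}h<15.8<P(a).$$

If $3/5\le a<1$, then $B-B_1$ consists of the terms $k=2,3$. We have $0<p_3\le p_2$ and
$$4a\frac{p_2}{p_0}=\frac{12}{3+a^2}\cdot\frac{a(3-a^2)}{3+2a^2}\le\frac{5.4}{3+a^2},$$
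because $0.45(3+2a^2)-a(3-a^2)=(a-\frac34)^2(a+\frac{12}5)+\frac3{80}a\ge0$. For $k=2,3$ the ratio $(1+h-ka)_+/(1-a)$ is nonincreasing in $a$, as $1+h<2$. At $a=3/5$ the squares of the two ratios sum to less than $3.27$. So
$$B(a)-B_1(a)\le\frac{(a-1)^2}{3+a^2}\cdot\frac{5.4\cdot3.27}h,\qquad\frac{5.4\cdot3.27}h<19.4<P(a).\qquad\square$$

### 3.5 Putting it together

*Proof of Theorem 2.* If some $z_j\ge6/5$, apply Lemma 3. Otherwise Lemmas 5 and 6 show that (3) holds on average over $t\in[2,2+2h]$, strictly unless every $z_j=1$. It therefore holds for some such $t$. In both cases $2\le t\le2\sqrt6$, and $\|z\|=\sqrt6$. $\square$

*Proof of Theorem 1(a).* First let the rows $a_i$ of $A$ be sign vectors. With probability at least $1-e^{-n}$,
$$\sup_{\|z\|\le1,\ |t|\le2}\left|\frac1m\sum_i|a_i\cdot z+t|-E|a_1\cdot z+t|\right|=O\big(\sqrt{n/m}\big).$$
Indeed, symmetrization and contraction [17, Lemma 6.3 and Theorem 4.12] bound the exponential moments of the supremum by those of $\frac{4\sqrt5}m\|\sum_i\epsilon_i(a_i,1)\|$. The vector in this expression has $n+1$ independent coordinates, each a sum of $m$ signs.

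For large $C$ the supremum is at most $\varepsilon/5$. Given a unit vector $z$, take $t$ from Theorem 2. The first identity in (5) gives
$$\frac1m\sum_i\big||a_i\cdot z|-t\big|\le\tfrac9{16}t+0.6\varepsilon.$$
Arguing as in (4), every $T$ with $|T|\le\rho m$ satisfies
$$|Az|-2|Az|_T\ge(2t\varepsilon-0.6\varepsilon)m\ge\varepsilon m.$$
By homogeneity and (2), $\|x'-x\|\le2\alpha/\varepsilon$.

Now let a row $q$ be uniform on $\{0,1\}^n$, and let $\epsilon_0$ be an independent sign. Then $a=\epsilon_0(1,2q-\mathbf 1)$ is uniform on $\{\pm1\}^{n+1}$. Moreover $|q\cdot z|=|a\cdot z'|$ for $z'=\frac12(\sum_jz_j,\,z)$. Since $\|z'\|\ge\|z\|/2$, the claim follows from the case of signs. $\square$

### 3.6 LP decoding fails beyond 7/32

*Proof of Theorem 1(b).* We may assume $\rho<1/4$. Let $z=(1,1,1,-1,-1,-1,0,\ldots,0)$. In either ensemble, each entry of $Az$ is distributed as a fixed multiple of a sum of six signs.

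Let $T$ index the $\lfloor\rho m\rfloor$ entries of largest magnitude. By the computation following (4) and Hoeffding's inequality, $|Az|_T>|Az|_{T^c}$ with probability $1-e^{-\Omega(m)}$. Let $e$ equal $Az$ on $T$ and $0$ elsewhere. Then the residual of $x+z$ is $|Az|_{T^c}$, which is smaller than the residual $|Az|_T$ of $x$. $\square$

## 4. EFFICIENT ATTACKS BEYOND LP DECODING

In this section $\ell$ and $\sigma$ are as in (1). The auxiliary symbols of Section 3 are free for reuse.

**Theorem 7.** *There is an absolute constant $c_0$, and for each $\varepsilon>0$ a constant $C_\varepsilon$, such that the following holds for all $n$, all $\alpha\ge0$ and all $0<\delta\le1-\varepsilon$. There is an attacker that asks at most $C_\varepsilon\delta^{-c_0}n$ non-adaptive queries, runs in time polynomial in $n/\delta$, and outputs at most $C_\varepsilon\delta^{-c_0}$ vectors in $[0,1]^n$. If the release is $(\alpha,\delta)$-accurate for $x$, then with probability at least $0.9$ some output $\hat x$ satisfies*
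$$\|\hat x-x\|\le(1+\varepsilon)\sigma+C_\varepsilon.$$

Replace $f$ by $\lceil f-\alpha\rceil$. The residual $r=q\cdot x-f(q)$ is then an integer, and it lies in $\{0,\ldots,\ell-1\}$ with probability at least $\delta$. Put
$$c(\theta)=E_q\,e^{i\theta r},\qquad R=\ell/\delta.$$

A spike in the law of $r$ forces $|c(\theta)|$ to be noticeable at some frequency $\theta=\Omega(1/R)$. Section 4.1 shows that such a frequency reveals $x$ to within roughly $1/\theta$. If frequencies much larger than $1/R$ matter, this already beats $\sigma$. Otherwise, Section 4.2 finds an estimate whose remaining error acts on $r$ like independent Gaussian noise. Accuracy then limits the variance of that noise.

### 4.1 Decoding from one frequency

**Lemma 8.** *There is an absolute constant $c_1$ with the following property. Let $0<\theta\le\pi$ and $0<\gamma\le1/2$. A procedure with $\gamma^{-c_1}n$ non-adaptive queries and running time polynomial in $n/\gamma$ outputs a vector $x^0\in\{0,1\}^n$. If $|c(\theta)|\ge\gamma$, then with probability at least $\gamma^{c_1}$,*
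$$\|x^0-x\|\le c_1\sqrt{\ln(1/\gamma)}\,/\,\theta.$$

*Proof.* Let $u(q)=e^{i\theta(f(q)-q\cdot x)}$ and $\mu(S)=|E_q\,u(q)(-1)^{q\cdot S}|^2$. Then $\sum_S\mu(S)=1$ and $\mu(\emptyset)\ge\gamma^2$. Set
$$\beta=10^{-5},\qquad p=\frac\beta{800\ln(1/\gamma)},\qquad d=\Big\lceil18\ln\frac8{\beta\gamma^2}\Big\rceil.$$

**Step 1: splitting the coordinates.** Let $Y=1-\mathrm{Bin}(d,1/3)/d$. For $I\subseteq[n]$ define
$$D(I)=\sum_S\mu(S)\,EY^{|S\cap I|},\qquad b(I)=\sum_{k\notin I}\left(1-\frac{D(I\cup\{k\})}{D(I)}\right).$$
The function $D$ is nonincreasing in $I$ and takes values in $[\gamma^2,1]$.

Let $I_j$ be the first $j$ elements of a random ordering of $[n]$. Take $I=I_j$ with $j$ uniform in $\{0,\ldots,n\}$. Then
$$E\,b(I)\le\sum_{j<n}E\left[1-\frac{D(I_{j+1})}{D(I_j)}\right]\le\ln\frac{D(\emptyset)}{D([n])}\le2\ln\frac1\gamma.$$
The complement $K$ of $I$ has the same distribution as $I$. So with probability at least $1/2$, both $b(I)$ and $b(K)$ are at most $8\ln(1/\gamma)$. Fix such a split. We show how to recover $x$ on $K$. An independent run with the roles exchanged recovers it on $I$.

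**Step 2: removing most of the noise.** Put each element of $I$, independently, into each of the disjoint blocks $B_1,\ldots,B_d$ with probability $1/(2d)$, and into no block with probability $1/2$. For $s\in\{0,1\}^d$ let $B(s)=\bigcup_{j:s_j=1}B_j$. Choose $q\in\{0,1\}^n$ and $\phi\in[0,2\pi)^d$ uniformly. For $F\subseteq K$, the attacker can compute
$$H_0(F)=E_s\exp\big(i\theta f(q\oplus F\oplus B(s))-is\cdot\phi\big)$$
with $2^d$ queries.

Let $y_k=(1-2q_k)x_k$ and $\omega_j=\theta\,(B_j\cdot y)-\phi_j \pmod{2\pi}$. Then
$$H_0(F)=e^{i\theta(q\cdot x+F\cdot y)}\,v(q\oplus F),\qquad\text{where}\quad v(q')=E_s\big[u(q'\oplus B(s))e^{is\cdot\omega}\big].$$
The vector $\omega$ is uniform and independent of $q$ and the blocks. So the function $v$ is independent of $q$. Its squared Fourier coefficient at $S$ is
$$\mu(S)\prod_{j\le d}\frac{1+(-1)^{|S\cap B_j|}\cos\omega_j}2.$$

For the analysis, let $E^*$ denote expectation when $\omega$ is reweighted by the density $\prod_j(1+\cos\omega_j)$, which is at most $2^d$. Averaging over $\omega$ turns the product above into $(3/4)^d3^{-o}$, where $o$ is the number of blocks meeting $S$ in an odd number of points.

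Now $3^{-o}=E\prod_j\chi_j^{|S\cap B_j|}$ for independent signs $\chi_j$ with $\Pr[\chi_j=-1]=1/3$. Averaging over the blocks with the $\chi_j$ fixed shows that $E\,3^{-o}=EY^{|S\cap I|}$. Hence, by Parseval,
$$E^*|v(q)|^2=(3/4)^dD(I).$$

Let $F$ contain each element of $K$ independently with probability $p$. We have $\Pr[1-Y<1/6]\le e^{-d/18}$, so
$$\begin{aligned}(4/3)^dE^*E_F|v(q\oplus F)-v(q)|^2&\le\sum_S\mu(S)\,EY^{|S\cap I|}\min\{2,\,4p|S\cap K|\}\\&\le2e^{-d/18}+24p\sum_S\mu(S)\,|S\cap K|\,E\big[Y^{|S\cap I|}(1-Y)\big]\\&=2e^{-d/18}+24p\,b(I)D(I)\ \le\ \tfrac\beta2D(I).\end{aligned}$$

Consequently $|v(q)|^2-\beta^{-1}E_F|v(q\oplus F)-v(q)|^2$ has $E^*$-mean at least $\frac12(3/4)^d\gamma^2$. It never exceeds $1$. So under the true distribution it is at least $\gamma^{O(1)}$ with probability at least $\gamma^{O(1)}$.

Condition on this event. Let $H(F)$ be the point of the unit disc nearest to $H_0(F)/H_0(\emptyset)$. Then
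$$E_F\big|H(F)-e^{i\theta F\cdot y}\big|^2\le\beta. \tag{7}$$

**Step 3: halving the errors.** Start from any binary guess for $x$ on $K$. In round $j=0,1,\ldots$, assume that the guess has at most $n_j=n2^{-j}$ errors, and put $\nu=1/(2\theta^2n_j)$. If $\nu>p$, stop. The guess then has $O(\ln(1/\gamma)/\theta^2)$ errors, as required.

Otherwise, form $\hat y$ from the guess as $y$ was formed from $x$, and let $z=y-\hat y\in\{0,\pm1\}^K$. Draw a pair $(F,F')$ with independent coordinates. Each coordinate is $(1,0)$ or $(0,1)$ with probability $\nu$ apiece, $(1,1)$ with probability $p-\nu$, and $(0,0)$ otherwise. Both $F$ and $F'$ have the distribution in (7).

Let $\Delta=F-F'$ and
$$U_k=\frac{1[\Delta_k=1]}\nu-\frac{1[\Delta_k=0]}{1-2\nu}.$$
The $U_k$ are independent and centered, with variance at most $2/\nu$ and $|U_k|\le1/\nu$. Define
$$m_k=E\big[U_kH(F)\overline{H(F')}e^{-i\theta\Delta\cdot\hat y}\big],\qquad m_k^*=E\big[U_ke^{i\theta\Delta\cdot z}\big].$$
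By independence,
$$m_k^*=(e^{i\theta z_k}-1)\prod_{l\ne k}\big(1-2\nu(1-\cos\theta z_l)\big).$$
The product is at least $1-\nu\theta^2n_j=1/2$. So $m_k^*=0$ where the guess is right, and $|m_k^*|\ge\theta/\pi$ where it is wrong.

By (7) and Bessel's inequality, $\sum_k|m_k-m_k^*|^2\le(2/\nu)\,4\beta=16\beta\theta^2n_j$. Thus at most $n_j/4$ indices have $|m_k-m_k^*|>\theta/13$.

Estimate all the $m_k$ from $O((j+1)n_j)$ fresh pairs. By Bernstein's inequality, each estimate errs by more than $\theta/13$ with probability at most $4^{-j-2}$. By Markov's inequality, at most $n_j/4$ estimates do so, except with probability $2^{-j-2}$. Flip every bit whose estimate has modulus above $\theta/(2\pi)$. At most $n_j/2$ errors remain.

All rounds succeed with probability at least $1/2$. They use $O(n)$ pairs in total, and the distribution of the pairs does not depend on the answers. $\square$

### 4.2 Making the remaining error Gaussian

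**Lemma 9.** *Fix $C_0,T,\eta>0$, and let $R$ be sufficiently large in terms of them. Given $x^0\in\{0,1\}^n$, a polynomial-time procedure asks $O(n)$ non-adaptive queries, chosen independently of $x^0$, and outputs $O(1)$ vectors in $[0,1]^n$.*

*If $\|x^0-x\|\le C_0R$, then with probability at least $0.99$ there are an output $\hat x$, a number $s\ge\|\hat x-x\|$, and a real random variable $r'$ with characteristic function $c'$, such that*
$$\int_0^T\Big|c(t/R)-e^{-t^2s^2/(8R^2)}c'(t/R)\Big|\,dt\le\eta. \tag{8}$$
*The implied constants depend only on $C_0,T,\eta$.*

*Proof.* Write $a=2q-\mathbf 1$ and $g_t(a)=\exp\big(it(q\cdot x^0-f(q))/R\big)$. Extend $g_t$ to a multilinear polynomial on $\mathbb C^n$. For uniform $b\in\{\pm1\}^n$ let
$$M_t=\operatorname{Re}E_b\big[\nabla g_t(b/2)\,\nabla g_t(b/2)^*\big],\qquad M=\frac1T\int_0^TM_t\,dt.$$
These matrices are positive semidefinite.

**Finding the influential directions.** If $a$ has independent $\pm1$ coordinates with mean $b/2$, then $\nabla g_t(b/2)=\frac43E[g_t(a)(a-b/2)]$. Bessel's inequality gives $\operatorname{tr}M_t\le4/3$.

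Let $t$ be uniform on $[0,T]$, and let $a,a'$ be two such samples, independent given $b$. Then $M$ is the expectation of the symmetric part of
$$\tfrac{16}9\operatorname{Re}\big(g_t(a)\overline{g_t(a')}\big)\,(a-b/2)(a'-b/2)^{\mathsf T}.$$
At any unit vector, the quadratic form of this matrix has subexponential norm $O(1)$. Let $\kappa>0$ be a small constant. By Bernstein's inequality and a $1/4$-net of the sphere, an average $\hat M$ of $O(n/\kappa^4)$ samples is within $\kappa^2$ of $M$ in operator norm, with probability at least $0.99$.

Let $V$ be spanned by the eigenvectors of $\hat M$ with eigenvalue above $2\kappa^2$. Then $\dim V\le4/(3\kappa^2)$, and the procedure aborts if this bound fails. Moreover $w^{\mathsf T}Mw\le3\kappa^2\|w\|^2$ for all $w\perp V$.

**The output.** Cover the ball of radius $C_0R$ in $V$ by $O(1)$ closed cubes of diameter $\kappa R$. For each cube, find the shortest $v$ such that $x^0+v\in[0,1]^n$ and the projection of $v$ on $V$ lies in the cube. This is a convex quadratic program. If it is feasible, output $x^0+v$.

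Let $z=x-x^0$. Consider a cube containing the projection of $z$, with solution $v$ and output $\hat x$. Since $z$ is feasible, $(z-v)\cdot v\ge0$. Hence
$$\|x-\hat x\|^2=\|z-v\|^2\le\|z\|^2-\|v\|^2=:s^2.$$
Splitting $z-v$ along $V$ and $V^\perp$ gives
$$\sqrt{(z-v)^{\mathsf T}M(z-v)}\le2(1+C_0)\kappa R. \tag{9}$$

**The Gaussian factor.** For a multilinear polynomial $P$ and a real vector $\zeta$, Cauchy–Schwarz on the coefficients gives
$$|P(i\zeta)|^2\le\prod_k(1+4\zeta_k^2)\cdot E_b|P(b/2)|^2.$$
Apply this to the derivative of $g_t$ along a segment. For real $\zeta,\zeta'$ of norm at most $C_0T$, we get
$$|g_t(i\zeta)-g_t(i\zeta')|\le e^{2C_0^2T^2}\sqrt{(\zeta-\zeta')^{\mathsf T}M_t(\zeta-\zeta')}. \tag{10}$$

For $w\in\{z,v\}$ put $\zeta=tw/(2R)$. Then $\|\zeta\|\le C_0T/2$ and $\max_k|\zeta_k|\le T/(2R)$. For uniform $a$,
$$c_w(t):=E\big[g_t(a)e^{i\zeta\cdot a}\big]=g_t(i\tan\zeta)\prod_k\cos\zeta_k=e^{-\|\zeta\|^2/2}g_t(i\zeta)+O(R^{-2}),$$
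where the tangent is coordinatewise and the last step uses (10). Now (9), (10) and Jensen's inequality give
$$\int_0^T\Big|c_z(t)-e^{-t^2s^2/(8R^2)}c_v(t)\Big|\,dt=O(\kappa+R^{-2}),$$
with an implied constant depending only on $C_0$ and $T$. This is at most $\eta$ for small $\kappa$ and large $R$.

Finally, multiplication by $\exp(it\sum_kz_k/(2R))$ turns $c_z(t)$ into $c(t/R)$. It turns $c_v(t)$ into $c'(t/R)$, where $r'=q\cdot x^0-f(q)+\frac12(a\cdot v+\sum_kz_k)$. $\square$

### 4.3 Putting it together

*Proof of Theorem 7.* Let $\eta\le1/8$ be small in terms of $\varepsilon$. Since $\delta\le1-\varepsilon$, the ratio $\sigma/R$ is bounded below in terms of $\varepsilon$, so we may assume $\eta R\le\sigma$. Choose $T\ge1/\eta$ so that
$$\int_T^\infty e^{-\eta^2t^2/8}dt\le\eta\qquad\text{and}\qquad\frac{c_1\sqrt{\ln(32t^2)}}t\le\eta\quad\text{for all }t\ge T.$$

**Accuracy in terms of frequencies.** Let $h=\lceil\eta\ell\rceil$ and $\ell'=\ell+h-1\le(1+\eta)\ell$. There are $h$ intervals of $\ell'$ consecutive integers that contain $\{0,\ldots,\ell-1\}$. Let $W$ be the average of their indicator functions, so that $EW(r)\ge\delta$. Put
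$$\mathcal K(t)=\frac1{\pi\ell}\sum_jW(j)e^{-ijt/R}.$$
Fourier inversion on the integers gives
$$1\le\operatorname{Re}\int_0^{\pi R}\mathcal K(t)\,c(t/R)\,dt. \tag{11}$$
We have $|\mathcal K|\le1$ everywhere. Since $hW$ is the convolution of two intervals, we also have $|\mathcal K(t)|\le\pi/(\eta\delta^2t^2)$ for $t\le\pi R$. So the range beyond $t_1=\min\{\pi R,\ \pi/(\eta\delta)^2\}$ contributes at most $\eta$ in absolute value.

Call $t\in[1/4,t_1]$ *heavy* if $|c(t/R)|\ge\gamma_t:=1/(32t^2)$. The values below $1/4$ contribute at most $1/4$ to (11), and the other non-heavy values up to $t_1$ contribute at most $1/8$. Hence the heavy values have measure at least $1/2$.

**The attack.** In the first stage, repeatedly draw $t$ uniformly from $[1/4,t_1]$ and run Lemma 8 with $\theta=t/R$ and $\gamma=\gamma_t$. Use $\mathrm{poly}(1/(\eta\delta))$ repetitions. For any fixed set of heavy values of measure at least $\eta$, some run then succeeds at a value in that set, with probability at least $0.99$. In particular, some binary output satisfies
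$$\|x^0-x\|\le C_0R \tag{12}$$
for an absolute constant $C_0$.

In the second stage, apply Lemma 9 to every output of the first. Return the outputs of both stages. The bounds on queries, time and list size follow from the two lemmas.

**The analysis.** If $R$ is bounded in terms of $\varepsilon$, then (12) proves the theorem. So assume that $R\ge\max\{T,\eta^{-3}\}$ and that Lemma 9 applies. If the heavy values above $T$ have measure at least $\eta$, the first stage finds a vector within $\eta R\le\sigma$ of $x$, and we are done.

Otherwise the range $t>T$ contributes at most $3\eta$ to (11). Take $\hat x$, $s$ and $r'$ from Lemma 9. If $s\le\sigma$ we are done, so assume $s>\sigma\ge\eta R$. By (8) and the choice of $T$,
$$1-5\eta\le\operatorname{Re}\int_0^\infty\mathcal K(t)\,e^{-t^2s^2/(8R^2)}c'(t/R)\,dt=\frac1\delta\sum_jW(j)\,\varrho(j),$$
where $\varrho$ is the density of $r'$ plus an independent $N(0,s^2/4)$ variable.

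We have $|\varrho'|\le1/s^2$. So the sum of $\varrho$ over any $\ell'$ consecutive integers is at most
$$\Pr\big[|N(0,s^2/4)|\le\ell'/2\big]+\frac{\ell'}{4s^2}.$$
The last term is at most $\delta/(\eta^2R)\le\eta\delta$. Writing $\Pi(u)=\Pr[|N(0,1)|\le u]$, we conclude that
$$\Pi\big((1+\eta)\ell/s\big)\ge(1-6\eta)\,\delta=(1-6\eta)\,\Pi(\ell/\sigma).$$
The function $u\Pi'(u)/\Pi(u)$ is bounded away from zero on $0<u\le\Pi^{-1}(1-\varepsilon)$. Hence $s\le(1+O_\varepsilon(\eta))\sigma$. Since $\|\hat x-x\|\le s$, taking $\eta$ small completes the proof. $\square$

### 4.4 No attack gets closer than σ

**Theorem 10.** *For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. If $\delta\le1-\varepsilon$ and $C_\varepsilon\le\sigma\le\sqrt n/2$, there is a curator whose release is $(\alpha,\delta)$-accurate for every $x$. For uniform $x$, any list of at most $e^{c_\varepsilon\sigma^2}$ vectors computed from this release contains a vector within $(1-\varepsilon)\sigma$ of $x$ with probability at most $e^{-c_\varepsilon\sigma^2}$.*

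*Proof.* Let $k=\lceil4(1-\varepsilon)\sigma^2\rceil$. Publish $x_{k+1},\ldots,x_n$ and $\sum_{j\le k}x_j$. These determine
$$m(q)=q\cdot x-\sum_{j\le k}\big(q_j-\tfrac12\big)\big(x_j-\tfrac12\big).$$
Answer $q$ with the midpoint of the $\ell$ integers in $[m(q)-\ell/2,\ m(q)+\ell/2)$. The answer is within $\alpha$ whenever $q\cdot x$ lies in that interval.

The difference $q\cdot x-m(q)$ is a sum of $k$ independent terms $\pm1/4$. It lies on a lattice of spacing $1/2$, which has exactly $2\ell$ points in $[-\ell/2,\ell/2)$. By the de Moivre–Laplace theorem, the accurate fraction is at least $(1-o(1))\,\Pi(2\ell/\sqrt k)$. This exceeds $\delta$ when $\sigma$ is large.

We may assume that the list lies in $[0,1]^n$. For fixed $\hat x$, the sum $\sum_{j\le k}(\hat x_j-x_j)^2$ has mean at least $k/4$. By Hoeffding's inequality it is at most $(1-\varepsilon)k/4$ with probability at most $e^{-\varepsilon^2k/8}$. Take a union bound over the list and the $k+1$ possible totals. $\square$

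## 5. PRIVACY IMPLICATIONS

When most answers are accurate, the list is unnecessary.

**Corollary 11 (Blatant non-privacy).** *Fix $0<\varepsilon\le1/4$. From an $(\alpha,\frac12+\varepsilon)$-accurate release, a polynomial-time attacker with $O(n)$ queries recovers all but $O((\alpha+1)^2/\varepsilon^3)$ entries of $x$, with probability at least $0.9$.*

*Proof.* Take the binary outputs of the first stage, and let $w=C\ell/\sqrt\varepsilon$ for a large constant $C$. Call an output $x'$ *plausible* if $f(q)-q\cdot x'$ lies in one interval of length $w$ for at least half of a fresh sample of queries. A sample of size $O_\varepsilon(1)$ estimates the probabilities of all intervals, for all outputs, to within $\varepsilon/2$ with probability $0.99$.

By Chebyshev's inequality, the vector in (12) is plausible. Conversely, if $x'$ is plausible, then $q\cdot(x-x')$ lies in an interval of length $w+\ell$ with probability at least $\varepsilon/2$. This variable is a shifted binomial with $\|x-x'\|^2$ trials, so $\|x-x'\|=O(w/\varepsilon)$. Output any plausible vector. $\square$

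Because the attack is efficient, it also limits curators who rely on cryptography. A mechanism is *computationally $\varepsilon_0$-differentially private* [19] if, on databases differing in one entry, the acceptance probabilities $P,P'$ of any polynomial-size test satisfy $P\le e^{\varepsilon_0}P'+n^{-\omega(1)}$.

**Corollary 12 (Randomized response is optimal).** *Fix $\varepsilon_0>0$ and let $p=1/(1+e^{\varepsilon_0})$. Suppose such a mechanism publishes a polynomial-size circuit that, for uniform $x$, is $(\alpha,\delta)$-accurate with probability $n^{-O(1)}$. If $\delta$ is bounded away from $1$, then*
$$\sigma\ge(1-o(1))\sqrt{np(1-p)}.$$

*Proof.* Suppose not, and pass to a subsequence on which $\sigma\le(1-\Omega(1))\sqrt{np(1-p)}$. Then $\delta=\Omega(n^{-1/2})$, so the attack of Theorem 7 takes polynomial time. Let $\hat x$ be a random element of its list. Put
$$y_j(b)=(\hat x_j-b)^2-p(1-p),\qquad S_j=\sum_{l\le j}y_l(x_l).$$
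For some constant $\varepsilon>0$ we have $S_n\le-\varepsilon n$ with probability $n^{-O(1)}$.

For each $b\in\{0,1\}$ we have $(1-p)y_j(b)+p\,y_j(1-b)\ge0$. So the positive and negative parts satisfy $y_j(1-b)_+\ge e^{\varepsilon_0}y_j(b)_-$.

Let $\lambda=K\ln n/n$ for a constant $K$. The quantity $e^{-\lambda S_{j-1}}y_j(b)_-$ lies in $[0,n^K]$, and it is efficiently computable from the release and $x_1,\ldots,x_{j-1}$. After scaling, use it as the acceptance probability of a test between $x_j=b$ and $x_j=1-b$. Summing the resulting privacy inequalities over $b$ gives
$$E\big[e^{-\lambda S_{j-1}}y_j(x_j)\big]\ge-n^{-\omega(1)}.$$
Therefore $Ee^{-\lambda S_j}\le(1+\lambda^2)Ee^{-\lambda S_{j-1}}+n^{-\omega(1)}$, and so $Ee^{-\lambda S_n}\le2$. Markov's inequality gives $\Pr[S_n\le-\varepsilon n]\le2n^{-K\varepsilon}$. For large $K$ this is a contradiction. $\square$

Randomized response attains this bound when $\alpha\to\infty$. Flip each bit with probability $p+o(1)$, and spend the remaining $n^{-1/4}$ of the privacy budget on publishing $\sum_jx_j$ with Laplace noise. Replace the reported bits $0$ and $1$ by $p$ and $1-p$. The resulting vector $\hat x$ has $\|x-\hat x\|^2=(1+o(1))np(1-p)$ with high probability. The published data estimate $q\cdot x$ with error $(q-\frac12\mathbf 1)\cdot(x-\hat x)$ plus a shift of size $o(\sqrt n)$, and the Berry–Esseen theorem gives the claim.

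## 6. CONCLUSIONS

For counting queries, LP decoding first fails at the error rate $7/32$, and the failure is caused by just six records. Against a fixed release, no error rate stops an efficient attacker short of the point where the answers are no better than guesses. Up to a short list, what the curator can hide is the quantity $\sigma$ in (1).

Three questions remain. By integration, the bound $7/32$ in (4) extends to Rademacher sums with coefficients in any $L_1$ space, and hence in Euclidean space; we do not know whether it holds in every normed space. We have made no attempt to optimize the exponent of $1/\delta$ in Theorem 7. Finally, it is open whether an efficient attacker can reach distance $(1+\varepsilon)\sigma$ against a curator who sees all the queries before deciding which $\delta$ fraction to answer accurately.
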